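# Sharp Bounds on the Weak Convexity of Regular Black-Box Gap Functions for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—It is determined how close to convex a gap function of a monotone variational inequality on the unit ball of $\mathbb R^n$ can be if each of its values must be found, with error $n^{-2}$, from $N$ evaluations of the mapping and its derivatives. The gap function is assumed to lie between fixed powers of the primal gap. For mappings of smoothness $s\in[1,2]$ and for $n^C\le N\le e^{cn}$, the least worst-case violation of midpoint convexity at distance $\rho\le1$ is shown to be of order $\min\{\rho^s,(n/\ln N)^{1-s/2}\rho^2\}$. The same order is attained for variational-like inequalities without monotonicity. For $N\le n/5$ and large $n$, the lower bound holds, up to a power of $\ln n$, for all bounded gap functions with a power error bound.

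**Keywords:** variational and variational-like inequalities, gap function, weak convexity, local convex majorants, oracle complexity

## INTRODUCTION

Equilibrium models in economics, transportation, and game theory are commonly written as a variational inequality VI$(G,X)$. Given a convex compact set $X\subset\mathbb R^n$ and a mapping $G$, one looks for $x\in X$ with

$$G^{\mathrm T}(x)(y-x)\ge0\quad\forall y\in X.\tag{1}$$

A standard treatment of (1) is to minimize a gap function, that is, a nonnegative function vanishing exactly at the solutions (see [1]). The guarantees of a descent method then depend on how far this function is from being convex. Nurminskii and Shamrai [2] pointed out that the easily evaluated gap functions are, as a rule, neither convex nor differentiable. They relied on weak convexity instead and, for twice differentiable data, replaced the gap function by local convex majorants with a quadratic error.

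Would a better chosen gap function have more accurate majorants, or require less smoothness? For monotone $G$ there are reasons to expect so. The dual gap function is convex. If $G$ is a Lipschitz gradient, its potential gives a gap function that is convex, smooth, and cheap at the same time.

This paper answers the question in the black-box setting. Let $X$ be the unit ball, and let $G$ be monotone and of smoothness $s\in[1,2]$. Here $s=1$ means a Lipschitz mapping and $s=2$ a Lipschitz Jacobi matrix. We allow any construction of a gap function that is *regular*, that is, lies between fixed powers of the primal gap function. Its value at a point must be computable with error $n^{-2}$ from $N$ evaluations of $G$ and its derivatives, made at adaptively and randomly chosen points. For $n^C\le N\le e^{cn}$, the least achievable worst-case violation of midpoint convexity at distance $\rho\le1$ turns out to be of order

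$$\Omega_N(\rho)=\min\Big\{\rho^s,\ \Big(\frac n{\ln N}\Big)^{1-s/2}\rho^2\Big\}.\tag{2}$$

Theorem 1 gives the lower bound. Theorem 2 attains it, even for variational-like inequalities with no monotonicity. For regular gap functions of subexponential cost, this has three consequences.

- For $s=2$, the accuracy of the majorants in [2] is optimal up to a constant factor.
- For every $s<2$, the coefficient of the quadratic error of any majorant must grow with $n$, and so must the Lipschitz constant of the gradient of the gap function.
- For $s=1$, even weak convexity cannot hold uniformly in $n$.

Theorem 3 dispenses with the upper power estimate when $N\le n/5$. Our lower bounds say nothing about constructions that use an explicit formula for $G$, or about nonregular ones that make more than $n/5$ evaluations.

The closest earlier result is due to Kornowski and Shamir [3]. Under a translation invariance assumption and a bound on the query radius, they proved that a smooth uniform approximation of an arbitrary Lipschitz function, computed from $N$ queries, has a gradient Lipschitz constant of order at least $\sqrt{n/\ln N}$. That theorem does not apply here: a gap function need not approximate any prescribed function, the data must be monotone, and the algorithm may explore the whole domain. We borrow from [3] and from Nemirovskii and Yudin [4] the fact that queries stay in a thin layer orthogonal to a random direction. The new element is a chain of monotone problems in which two rotated copies of each problem are glued to the preceding one.

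## 1. NOTATION AND DEFINITIONS

Throughout, $n\ge3$ and $1\le s\le2$; $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm; $B$ is the closed unit ball; $a_+=\max\{a,0\}$; $\nabla G$ is the Jacobi matrix; and $\mathbf E$ denotes expectation. The letters $c$ and $C$ stand for positive constants, which are absolute unless stated otherwise.

For a function or mapping $G$ on $2B$, let $|G|_s$ be the least $L$ such that $\|G\|\le L$, $G$ is $L$-Lipschitz, and, if $s>1$,

$$\|\nabla G(x)-\nabla G(y)\|\le L\|x-y\|^{s-1}.$$

By the product and chain rules, bounds on $|\cdot|_s$ are preserved, up to constants independent of the dimension, under multiplication and under composition with an outer function that is bounded and has a bounded Lipschitz gradient. Also, if $\rho\le1$ and $\|\nabla^jP\|\le\tau\rho^{-j}$ for $j=0,1,2$, then $\|\nabla P(x)-\nabla P(y)\|\le(\tau/\rho)\min\{2,\|x-y\|/\rho\}$, so that

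$$|P|_s\le2\tau\rho^{-s}.\tag{3}$$

The class $\mathcal M_s$ consists of the mappings $G:2B\to\mathbb R^n$ with $|G|_s\le1$ that are monotone: $[G(x)-G(y)]^{\mathrm T}(x-y)\ge0$.

**Definition 1.** The *modulus of weak convexity* of a function $h$ on a convex set $X$ is

$$\omega(h,\rho)=\sup\big\{h(x)-\tfrac12[h(x+z)+h(x-z)]:\ x\pm z\in X,\ \|z\|\le\rho\big\}.$$

On a compact set, weak convexity in the sense of Nurminskii [5] implies $\omega(h,\rho)=o(\rho)$. We use the following properties.

(a) Suppose that every $\bar x$ has a convex majorant $\psi(\bar x,\cdot)$ with $0\le\psi(\bar x,z)-h(\bar x+z)\le e$ for all feasible $\|z\|\le\rho$. Then $\omega(h,\rho)\le e$. Thus a lower bound on $\omega$ limits the accuracy of all local convex majorants.

(b) If $h+R\|\cdot\|^2$ is convex, in particular if $\nabla h$ is $2R$-Lipschitz, then $\omega(h,\rho)\le R\rho^2$.

(c) The modulus is subadditive in $h$, and $\omega(h_+,\rho)\le\omega(h,\rho)$.

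(d) A second difference with step $kz$ is a sum of $k^2$ second differences with step $z$. Taking $k=\lceil\rho'/\rho\rceil$ gives

$$\omega(h,\rho)\ge\tfrac14(\rho/\rho')^2\,\omega(h,\rho'),\qquad0<\rho\le\rho'.\tag{4}$$

## 2. GAP FUNCTIONS AND THE COST OF EVALUATING THEM

Let $X\subseteq B$ be convex and compact, and let $G,F:2B\to\mathbb R^m$. The variational-like inequality VLI$(G,F,X)$ considered in [2] asks for $x\in X$ with $G^{\mathrm T}(x)[F(y)-F(x)]\ge0$ for all $y\in X$. Problem (1) is the case $F(x)=x$. The *primal gap function*, which goes back to [6], is

$$\varphi(x)=\max_{y\in X}G^{\mathrm T}(x)[F(x)-F(y)].$$

For problem (1) with $|G|_s\le1$ and $s>1$, Taylor's formula shows that the convex function

$$\psi(\bar x,z)=\max_{y\in X}\big\{G^{\mathrm T}(\bar x)(\bar x+z-y)+(\bar x-y)^{\mathrm T}\nabla G(\bar x)z\big\}+4\|z\|^s\tag{5}$$

satisfies $0\le\psi(\bar x,z)-\varphi(\bar x+z)\le8\|z\|^s$. For $s=2$, this is the majorant of [2].

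Regularized gap functions were introduced by Auchmuty [7] and Fukushima [8]. With $Y=\operatorname{conv}F(X)$, we need the version

$$\nu(x)=\max_{y\in Y}\big\{G^{\mathrm T}(x)[F(x)-y]-\tfrac12\|F(x)-y\|^2\big\}=\tfrac12\|G(x)\|^2-\tfrac12\operatorname{dist}^2(F(x)-G(x),Y).\tag{6}$$

If $|G|_s,|F|_s\le2$, then $|\nu|_s\le C$, and $\varphi^2/32\le\nu\le\varphi$ on $X$. For the lower estimate, move $y$ from $F(x)$ toward a maximizer in the definition of $\varphi$ by the fraction $\varphi(x)/16$. In general $\nu$ is no smoother than the data, whereas the analysis of descent methods, including the recent work [9], uses a Lipschitz gradient.

For $G\in\mathcal M_s$, the dual gap function $\tilde\varphi(x)=\max_{y\in X}G^{\mathrm T}(y)(x-y)$ is convex, and a similar argument gives $\varphi^2/16\le\tilde\varphi\le\varphi$. Its evaluation, however, is a nonconvex problem. Computable convex reformulations are known for mappings with a special explicit structure (see [10]).

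To treat all constructions at once, we take $X=B$, so that $\varphi_G(x)=G^{\mathrm T}(x)x+\|G(x)\|$.

**Definition 2.** A *gap rule* on $\mathcal M_s$ assigns to each $G\in\mathcal M_s$ a function $h_G:B\to[0,1]$ vanishing exactly at the solutions of VI$(G,B)$. Its modulus is $\omega(\rho)=\sup_G\omega(h_G,\rho)$. The rule is *regular* with parameters $p\ge1$ and $\kappa>0$ if

$$\kappa\,\varphi_G^p\le h_G\le\kappa^{-1}\varphi_G^{1/p}\qquad\forall G\in\mathcal M_s.\tag{7}$$

The rules $\varphi/2$, $\nu/2$, and $\tilde\varphi/2$ are regular with $p=2$ and an absolute $\kappa$. The left inequality in (7) is an error bound. The right one expresses stability with respect to the data. It will be used only at points where $\|G(x)\|$ is small, and such a point is an exact solution for the nearby mapping $G-G(x)$.

**Definition 3.** A rule is *evaluated with $N$ queries and error $\eta$* if there is a randomized algorithm with the following properties. Given $x\in B$, it adaptively chooses at most $N$ points of $2B$ and receives the value of $G$ and all its existing derivatives at each of them. It then outputs $\hat h\in[0,1]$, and $\mathbf E|\hat h-h_G(x)|\le\eta$ for all $G$ and $x$.

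Algorithms are assumed to be measurable. Their other computations are not restricted.

## 3. A CHAIN OF MONOTONE MAPPINGS

Fix infinitely differentiable functions $\chi,\zeta:\mathbb R\to[0,1]$. Let $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Let $\zeta$ be even, equal to $1$ on $[-1,1]$, and supported inside $(-2,2)$.

For $0<\rho\le\sigma\le1/4$, put $K=\lfloor\sigma/\min\{\rho^s,\sigma\rho\}\rfloor$ and $\tau=\sigma/K$. Then

$$1\le K\le\rho^{-s},\qquad\rho^2\le\tau\le2\min\{\rho^s,\sigma\rho\}.\tag{8}$$

For $k=0,\dots,K$ and a unit vector $u$, set

$$a_k=(1/4+k\rho^2)^{1/2},\qquad\Theta_{k,u}(q)=3(\sigma-k\tau)\chi(u^{\mathrm T}q).$$

Note that $\Theta_{K,u}=0$ and $a_K^2\le1/4+\sigma\le1/2$. For $k<K$ and an orthonormal pair $(u,v)$, define the rotated pairs

$$u^\pm=(a_ku\pm\rho v)/a_{k+1},\qquad v^\pm=(a_kv\mp\rho u)/a_{k+1}.\tag{9}$$

The point $a_ku$ is the midpoint of the points $a_{k+1}u^\pm=a_ku\pm\rho v$. Let $S(v)=\{q\in2B:|v^{\mathrm T}q|<\rho/16\}$.

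The first lemma glues three of these functions along the corresponding layers.

**Lemma 1.** *For each $k<K$ and each orthonormal pair $(u,v)$, there is an infinitely differentiable function $\Theta$ equal to $\Theta_{k,u}$ on $S(v)$ and to $\Theta_{k+1,u^\pm}$ on $S(v^\pm)$. This function and all the functions $\Theta_{k,u}$ satisfy, on $2B$,*

$$\|\nabla\Theta\|\le C_0\sigma,\qquad|\Theta|_s\le C_0,\tag{10}$$

*where $C_0\ge4$ is an absolute constant.*

**Proof.** Put $D^\pm=\Theta_{k+1,u^\pm}-\Theta_{k,u}$ and

$$\Theta=\Theta_{k,u}+P,\qquad P(q)=\sum_\pm\zeta(16\,q^{\mathrm T}v^\pm/\rho)\,D^\pm(q).$$

The rotation angle in (9) has sine $\rho/a_{k+1}\in[\rho,1/2]$. Hence the angle between any two of $v,v^+,v^-$ has sine at least $\rho$. Suppose that the scalar products of $q$ with two of these vectors are at most $\rho/8$ in absolute value. Then the projection of $q$ onto the plane of $u$ and $v$ has norm at most $2(\rho/8)/\rho=1/4$, so $\Theta_{k,u}$ and both $\Theta_{k+1,u^\pm}$ vanish at $q$. The required equalities on the layers follow.

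By (9),

$$u^\pm-u=(1-a_k/a_{k+1})u^\pm\pm(\rho/a_{k+1})v^\pm,\qquad0\le1-a_k/a_{k+1}\le4\rho^2.$$

Thus $\|u^\pm-u\|\le C\rho$. Moreover, $|q^{\mathrm T}(u^\pm-u)|\le C\rho^2$ whenever $q\in2B$ and $|q^{\mathrm T}v^\pm|\le\rho/8$. At such points, the identity

$$D^\pm(q)=-3\tau\chi(q^{\mathrm T}u^\pm)+3(\sigma-k\tau)[\chi(q^{\mathrm T}u^\pm)-\chi(q^{\mathrm T}u)]$$

gives $|D^\pm|\le C(\tau+\rho^2)$, $\|\nabla D^\pm\|\le C(\tau+\rho)$, and $\|\nabla^2D^\pm\|\le C$. Since $\tau\ge\rho^2$, the product rule yields $\|\nabla^jP\|\le C\tau\rho^{-j}$ for $j=0,1,2$. By (8) and (3), $\|\nabla P\|\le C\sigma$ and $|P|_s\le C$. The same two bounds are immediate for $\Theta_{k,u}$. ∎

From now on, let $\sigma\le1/C_0$. Put $\lambda=(C_0\sigma)^{-2}\ge1$ and $\gamma(t)=[\lambda^{-1}\ln(1+e^{\lambda t})]^2$. With a function $\Theta$, associate the mapping

$$G[\Theta](q)=c_2\,\gamma\big(\|q\|^2-1/4-2\sigma+\Theta(q)\big)\,q.\tag{11}$$

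Write $G_{k,u}=G[\Theta_{k,u}]$ and $G_*=G[0]=G_{K,u}$.

**Lemma 2.** *There are absolute constants $c_1,c_2\in(0,1]$ with the following property. For every smooth $\Theta$ satisfying (10), the mapping $G[\Theta]$ is monotone and $|G[\Theta]|_s\le1/4$. Furthermore,*

$$\|G_{0,u}(a_0u)\|\ge c_1\sigma^2,\qquad\|G_*(a_Ku)\|\le e^{-c_1/\sigma}.\tag{12}$$

**Proof.** The function $\ell(t)=\lambda^{-1}\ln(1+e^{\lambda t})$ satisfies

$$t_+\le\ell\le\min\{t_++1,\,e^{\lambda t}\},\qquad0\le\ell'\le\min\{1,\lambda\ell\},\qquad0\le\ell\ell''\le1.$$

Hence $0\le\gamma'\le2\lambda\gamma$ and $0\le\gamma''\le4$, while $\gamma$ and $\gamma'$ are bounded on bounded intervals uniformly in $\lambda$. The bound on $|G[\Theta]|_s$ follows for a small absolute $c_2$. Next, for any vector $z$,

$$c_2^{-1}z^{\mathrm T}\nabla G[\Theta](q)z=\gamma\|z\|^2+\gamma'\,(2q^{\mathrm T}z+\nabla\Theta(q)z)\,q^{\mathrm T}z\ge\big(\gamma-\tfrac18\gamma'\|\nabla\Theta\|^2\big)\|z\|^2\ge\tfrac34\gamma\|z\|^2,$$

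which proves monotonicity. The argument of $\gamma$ equals $\sigma$ at the first point in (12) and is at most $-\sigma$ at the second. It remains to use $\gamma(\sigma)\ge\sigma^2$ and $\gamma(-\sigma)\le e^{-2\lambda\sigma}$. ∎

By (12), the primal gap is polynomial in $\sigma$ at one end of the chain and exponentially small at the other. The next lemma shows that an algorithm computing a nearly convex function cannot follow this drop. Put $c_0=2^{-12}$.

**Lemma 3.** *Let a function $h_G:B\to[0,1]$ with $\omega(h_G,\rho)\le\bar\omega$ be assigned to each mapping in Lemma 2. Suppose that an algorithm evaluates these functions with $N$ queries and error $\eta$. Let $A_k$ be its mean output for the mapping $G_{k,u}$ and the point $a_ku$, where $u$ is uniform on the unit sphere. Then*

$$A_0-A_K\le\rho^{-s}\big(\bar\omega+2\eta+4Ne^{-c_0n\rho^2}\big).\tag{13}$$

**Proof.** For a fixed $u$, let $m_k(u)$ be the mean output on $(G_{k,u},a_ku)$. Let $\pi_k(u,v)$ be the probability that this run makes a query outside $S(v)$.

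Fix $k<K$ and an orthonormal pair $(u,v)$. Let $H=G[\Theta]$ with $\Theta$ from Lemma 1. Couple the runs on $G_{k,u}$ and on $H$ by using the same random choices. They coincide as long as the queries stay in the relatively open set $S(v)$. The same holds for $G_{k+1,u^\pm}$ and $S(v^\pm)$. Therefore,

$$|m_k(u)-h_H(a_ku)|\le\eta+\pi_k(u,v),$$

$$|m_{k+1}(u^\pm)-h_H(a_ku\pm\rho v)|\le\eta+\pi_{k+1}(u^\pm,v^\pm).$$

The midpoint inequality for $h_H$ now gives a relation that no longer involves $H$:

$$m_k(u)\le\frac12\sum_\pm\big[m_{k+1}(u^\pm)+\pi_{k+1}(u^\pm,v^\pm)\big]+\pi_k(u,v)+\bar\omega+2\eta.$$

Average it over a uniformly distributed orthonormal pair $(u,v)$. The pairs $(u^\pm,v^\pm)$ have the same distribution. Given $u$, the run defining $\pi_k(u,v)$ is independent of $v$, and $v$ is uniform on the unit sphere of $u^\perp$.

A coordinate of a uniform unit vector in $\mathbb R^d$ is at least $t\ge0$ with probability at most $e^{-dt^2/2}$ (see [11, Lemma 2.2]). A query has norm at most $2$, so it leaves $S(v)$ with probability at most $2e^{-(n-1)\rho^2/2048}\le2e^{-c_0n\rho^2}$. Consequently,

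$$A_k\le A_{k+1}+\bar\omega+2\eta+4Ne^{-c_0n\rho^2}.$$

Summing over $k$ and using $K\le\rho^{-s}$, we obtain (13). ∎

## 4. THE LOWER BOUND FOR REGULAR GAP RULES

We can now prove that (2) cannot be improved.

**Theorem 1.** *For any $p\ge1$ and $\kappa>0$, there are positive numbers $\alpha,\sigma,c$, depending only on $p$ and $\kappa$, with the following property. Let a gap rule on $\mathcal M_s$ satisfy (7) and be evaluated with $N$ queries and error $\eta$. Then*

$$\omega(\rho)\ge\alpha\rho^s-4\eta-4Ne^{-c_0n\rho^2},\qquad0<\rho\le\sigma.\tag{14}$$

*If, in addition, $n\le N\le e^{cn}$ and $\eta\le c/n$, then $\omega(\rho)\ge c\,\Omega_N(\rho)$ for all $0<\rho\le1$.*

**Proof.** Put $\alpha=\frac12\kappa(c_1\sigma^2)^p$, where $\sigma\le1/C_0$ is chosen so small that

$$\kappa^{-1}(2e^{-c_1/\sigma})^{1/p}\le\alpha.$$

For mappings (11), the vector $G(x)$ is a positive multiple of $x$, so $\|G(x)\|\le\varphi_G(x)\le2\|G(x)\|$. By (7) and (12), $A_0\ge2\alpha-\eta$ and $A_K\le\alpha+\eta$. Multiplying (13) by $\rho^s$ gives (14).

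For the second assertion, let $\rho_*=C_1\sqrt{\ln N/n}$. Here $C_1=C_1(\alpha)\ge1$ is so large that $4N^{1-c_0C_1^2}\le\alpha/(4N)$ for all $N\ge3$. For small $c$, we have $\rho_*\le\sigma$ and $4\eta\le\alpha/(4n)$.

If $\rho_*\le\rho\le\sigma$, then $\rho^s\ge1/n\ge1/N$, and (14) yields $\omega(\rho)\ge\alpha\rho^s/2$. If $\rho<\rho_*$, then (4) yields $\omega(\rho)\ge\alpha\rho_*^{s-2}\rho^2/8$. If $\sigma<\rho\le1$, then $\omega(\rho)\ge\omega(\sigma)\ge\alpha\sigma^2/2$. Each of these bounds is at least $c\,\Omega_N(\rho)$. ∎

The condition $N\ge n$ is not restrictive, since $N$ is only an upper bound on the number of queries. All the mappings used in the proof are infinitely differentiable and have positive definite Jacobi matrices. Thus only the quantitative bound $|G|_s\le1$ matters.

## 5. A GAP FUNCTION ATTAINING THE BOUND

We apply to (6) a soft version of the quadratic sup-convolution of Lasry and Lions [12]. Transforms of this kind are known in nonconvex optimization as local entropy (see [13]). The parameters are chosen so that the resulting integral can be computed by the following theorem.

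**Applegate–Kannan theorem** (see [14]). *Let $\Phi$ be an $L$-Lipschitz function on a cube of side $D$ in $\mathbb R^n$, and suppose that, for some $\Delta\ge0$,*

$$\Phi(tz+(1-t)z')\ge t\Phi(z)+(1-t)\Phi(z')-\Delta,\qquad0\le t\le1.\tag{15}$$

*Then a randomized algorithm finds the integral of $e^\Phi$ over the cube with relative error at most $\theta$, with probability at least $1-\theta$. The number of values of $\Phi$ that it uses is polynomial in $n$, $LD$, $e^\Delta$, and $1/\theta$.*

**Theorem 2.** *Let $X\subseteq B$ be convex and compact, $|G|_s,|F|_s\le2$, and $2\le M\le e^n$. No monotonicity is assumed. Put $R=(n/\ln M)^{1-s/2}$. Then* VLI$(G,F,X)$ *has a gap function $h:X\to[0,1]$ such that*

$$c\varphi^8\le h\le\varphi,\qquad\omega(h,\rho)\le\Omega_M(\rho),$$

*and $z\mapsto h(\bar x+z)+R\|z\|^2$ is a convex majorant at every $\bar x\in X$. A value of $h$ can be found with mean error $\eta\in(0,1)$ from $(nM/\eta)^C$ evaluations of $G$ and $F$ and projections onto $\operatorname{conv}F(X)$.*

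**Proof.** Put $f(x)=c_3\,\zeta(\|x\|)\nu(x)$ and extend it by zero outside $2B$. For a small absolute $c_3\le1$, the function $f$ is $1$-Lipschitz and $|f|\le1$. Moreover, for every $x$ there is a vector $g$ such that

$$|f(x+z)-f(x)-g^{\mathrm T}z|\le\|z\|^s\qquad\forall z\in\mathbb R^n.\tag{16}$$

For $s=1$, take $g=0$. On $X$, we have $c\varphi^2\le f\le\varphi$.

For $0<\varepsilon\le1/2$, let $\xi$ be a centered Gaussian vector with covariance $(\varepsilon^2/n)I$. Define

$$r=\varepsilon\sqrt{\frac{\ln M}n},\qquad\beta=\frac{\varepsilon\ln M}{2r^s},\qquad f_\varepsilon(x)=\frac1\beta\ln\mathbf E\,e^{\beta f(x+\xi)}.$$

The density of $\xi$ is proportional to $e^{-\beta R_\varepsilon\|z\|^2}$, where $R_\varepsilon=r^{s-2}/\varepsilon\le R/\varepsilon^2$.

*Approximation.* For a $1$-Lipschitz function, Jensen's inequality and the Gaussian concentration inequality [15, Theorem 5.5] give

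$$0\le f_\varepsilon(x)-\mathbf Ef(x+\xi)\le\frac{\beta\varepsilon^2}{2n}=\frac{\varepsilon r^{2-s}}4\le\frac\varepsilon4.$$

Since $\mathbf E\|\xi\|\le\varepsilon$, it follows that $|f_\varepsilon-f|\le2\varepsilon$.

*Weak convexity.* Up to an additive constant,

$$f_\varepsilon(x)+R_\varepsilon\|x\|^2=\frac1\beta\ln\int e^{\beta[f(y)-R_\varepsilon\|y\|^2+2R_\varepsilon x^{\mathrm T}y]}\,dy,$$

which is convex in $x$. By (16), we also have $f(x+\xi)\le\frac12[f(x+z+\xi)+f(x-z+\xi)]+\|z\|^s$. The Cauchy–Schwarz inequality then gives $\omega(f_\varepsilon,\rho)\le\rho^s$.

*The gap function.* With $\varepsilon_j=2^{-j}$, set

$$h=\sum_{j\ge1}8^{-j}(f_{\varepsilon_j}-2\varepsilon_j)_+.\tag{17}$$

On $X$, the $j$th positive part lies between $(f-4\varepsilon_j)_+$ and $f$. Hence $h\le f$. If $f(x)>0$, the index with $f(x)/16<\varepsilon_j\le f(x)/8$ gives $h(x)\ge cf^4(x)$. This proves $c\varphi^8\le h\le\varphi$.

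A maximum of convex functions is convex, so $(f_\varepsilon-2\varepsilon)_++R_\varepsilon\|\cdot\|^2$ is convex. Since $\sum_j8^{-j}\varepsilon_j^{-2}=1$, the function $h+R\|\cdot\|^2$ is convex. Together with properties (b) and (c), this gives $\omega(h,\rho)\le\min\{\rho^s,R\rho^2\}=\Omega_M(\rho)$.

*Evaluation.* The terms of (17) with $8^{-j}\le\eta/4$ may be dropped. For each remaining $\varepsilon=\varepsilon_j$, computing $f_\varepsilon(x)$ amounts to integrating $e^\Phi$, where

$$\Phi(z)=\beta\big[f(x+z)-R_\varepsilon\|z\|^2\big].$$

Use (16) and the inequality $t^s\le r^s+r^{s-2}t^2\le r^s+R_\varepsilon t^2$. They show that, for each $z_0$, there is an affine function $l$ with $l(z_0)=\Phi(z_0)$ and $\Phi\le l+\beta r^s$ everywhere. Thus (15) holds with $\Delta=\beta r^s\le\ln M$.

We have $\varepsilon/4\le\beta\le n/\varepsilon$. The part of the integral outside $[-D,D]^n$ is at most the fraction $2n\exp(2\beta-nD^2/(2\varepsilon^2))$ of the whole. It is therefore negligible for some $D$ polynomial in $n/\eta$, and the Lipschitz constant of $\Phi$ on that cube is polynomial as well.

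Apply the Applegate–Kannan theorem with $\theta=c\eta\min\{1,\beta\}$, and clip the estimate of each positive part to $[0,1]$. The mean error of the sum is at most $\eta$. Each value of $\Phi$ requires at most one evaluation of $G$, one of $F$, and one projection. ∎

Take $X=B$, $F(x)=x$, and $M=N^{1/C}$ with a sufficiently large $C$. The two theorems then give the result announced in the Introduction.

**Corollary.** *Let $\eta=n^{-2}$ and $n^C\le N\le e^{cn}$. There is a gap rule on $\mathcal M_s$, regular with $p=8$ and an absolute $\kappa$, that is evaluated with $N$ queries and error $\eta$ and satisfies $\omega(\rho)\le C\Omega_N(\rho)$. Every rule with the same parameters satisfies $\omega(\rho)\ge c\,\Omega_N(\rho)$ for all $0<\rho\le1$.*

## 6. GAP RULES WITHOUT AN UPPER ESTIMATE

A rule that violates the right inequality in (7) could try to exploit exact arithmetic to tell exact solutions from very accurate approximate ones. We show that this gains at most logarithmic factors unless the number of queries is proportional to the dimension. For comparison, the number of queries needed to solve the inequality itself to a fixed accuracy does not depend on $n$ (see [16]).

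We use a smoothed function of the maximum type familiar from [4]. Let $d=\lfloor n/2\rfloor$ and $r=(12d^2n^2)^{-1}$. Let $\xi\in\mathbb R^d$ have independent coordinates with density proportional to $\zeta(2t/r)$. For $b\in[0,n^{-2}]^d$, put

$$g_b(y)=\mathbf E\|y+\xi-b\|_\infty+\tfrac12\|y\|^2.$$

**Lemma 4.** *The minimizer $y_b$ of $g_b$ satisfies $\|y_b-b\|_\infty\le2r$. Let $b$ be uniformly distributed, and let an algorithm make $N\le d/2$ queries for the derivatives of $g_b$. Then the probability that some query $y$ satisfies $\|y-y_b\|\le r$ is at most $2^{-d}$.*

**Proof.** The first term of $g_b(y)$ lies between $\|y-b\|_\infty$ and $\|y-b\|_\infty+r$. Since $\|b\|_1\le1/2$, we obtain $g_b(y)-g_b(b)\ge\frac12\|y-b\|_\infty-r$. This proves the first assertion.

Say that a query $y$ *reveals* the index $i$ if $|y_i-b_i|\ge\|y-b\|_\infty-3r$. The other indices can be omitted from the maximum without changing $g_b$ near $y$. A query with $\|y-y_b\|\le r$ reveals all indices. It thus suffices to bound the probability that all indices are revealed.

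Fix the random choices of the algorithm. Let $J_t$ be the set of indices first revealed by the $t$th query $y^t$. There are $N^d$ possible partitions $(J_1,\dots,J_N)$ of all the indices. Once a partition is fixed, $y^t$ is, on the event that this partition occurs, a fixed function of the coordinates of $b$ indexed by $J_1\cup\dots\cup J_{t-1}$.

If $l$ is the least index in $J_t$, then every other $i\in J_t$ satisfies

$$\big||y_i^t-b_i|-|y_l^t-b_l|\big|\le3r.$$

Given $b_l$ and the earlier coordinates, this confines $b_i$ to a set of length at most $12r$, which has probability at most $d^{-2}$. There are at least $d-N\ge d/2$ such indices. Integrating the coordinates successively and summing over the partitions gives the bound $(d/2)^dd^{-d}=2^{-d}$. ∎

**Theorem 3.** *Let a gap rule on $\mathcal M_s$ satisfy $h_G\ge\kappa\varphi_G^p$ and be evaluated with $N\le n/5$ queries and error $\eta\le n^{-2}$. Then, for $n\ge n_0(p,\kappa)$ and $0<\rho\le1$,*

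$$\omega(\rho)\ge c(p,\kappa)\,(\ln n)^{-4p-2}\min\{\rho^s,\ n^{1-s/2}\rho^2\}.$$

**Proof.** Write points of $\mathbb R^n$ as $(q,y)\in\mathbb R^{n-d}\times\mathbb R^d$. On the ball of radius $2$, the derivatives of $g_b$ of orders one to three are bounded by a fixed power of $n$. Choose $\mu=n^{-C_2}$ so that $|\mu\nabla g_b|_s\le1/4$. Then choose $\delta=n^{-C_3}$ so that $\delta/(\mu r^2)$ is smaller than a suitable absolute constant.

Carry out the construction of Section 3 in $\mathbb R^{n-d}$ with $\sigma=c_1/\ln(1/\delta)$. To each mapping $G$ in Lemma 2, assign the monotone mapping

$$\hat G(q,y)=\big(G(q)+\delta q,\ \mu\nabla g_b(y)\big),\qquad|\hat G|_s\le3/4.$$

For every fixed $b$, Lemma 3 applies to the functions $h_{\hat G}(\cdot,0)$ with $\bar\omega=\omega(\rho)$. As before, $A_0\ge2\alpha-\eta$, where $\alpha=\frac12\kappa(c_1\sigma^2)^p$ is now of order $(\ln n)^{-2p}$. We take $\rho_*\le\rho\le\sigma$, where $\rho_*=C\sqrt{\ln n/n}$, and estimate the mean of $A_K$ over $b$.

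Fix $x=a_Ku$ and put $w=G_*(x)+\delta x$. By (12), $\|w\|\le2\delta$. Consider

$$H(q,y)=\hat G_*(q,y)-\big(\zeta(2\|y-y_b\|/r)\,w,\ 0\big).$$

For $z=(z_1,z_2)$,

$$z^{\mathrm T}\nabla Hz\ge\delta\|z_1\|^2+\mu\|z_2\|^2-C\delta r^{-1}\|z_1\|\|z_2\|\ge0.$$

Also, $|H-\hat G_*|_s\le C\delta/r^2\le1/4$. Hence $H\in\mathcal M_s$. Since $H(x,y_b)=0$, we have $h_H(x,y_b)=0$.

Let $k=\lceil4/\alpha\rceil$. We have $\|x\|^2\le1/2$ and $\|y_b\|\le n^{-3/2}\le\rho$. For large $n$, the points $(x,(1-i)y_b)$, $i=0,\dots,k$, therefore lie in $B$. The sequence $h_H(x,(1-i)y_b)+i^2\omega(\rho)$ is convex in $i$ and starts at zero. Comparing its terms with $i=1$ and $i=k$ gives

$$h_H(x,0)\le1/k+k\,\omega(\rho).$$

The runs on $\hat G_*$ and on $H$ coincide unless some query has $\|y-y_b\|\le r$. By Lemma 4, the mean of $A_K$ over $b$ is at most $\alpha/4+k\omega(\rho)+\eta+2^{-d}$. Averaging (13) over $b$, we find

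$$\tfrac74\alpha\le(k+\rho^{-s})\,\omega(\rho)+2\eta+2^{-d}+\rho^{-s}\big(2\eta+4Ne^{-c_0n\rho^2/2}\big).$$

If the constant in $\rho_*$ is large enough, the terms that do not contain $\omega$ are $O(1/n)$. For large $n$, it follows that $\alpha\le2k\rho^{-s}\omega(\rho)$, and so $\omega(\rho)\ge\alpha^2\rho^s/10$ on $[\rho_*,\sigma]$. The other values of $\rho$ are treated as in Theorem 1, with the loss of a factor of at most $C\ln^2n$. ∎

## 7. EXAMPLES

In this section, the parameters $p$ and $\kappa$ of regular rules do not depend on $n$.

*Mappings with a Lipschitz Jacobi Matrix*

For $s=2$, we have $\Omega_N(\rho)=\rho^2$. Majorant (5) is built from one query and has error at most $8\|z\|^2$. By Theorem 1 and property (a), no regular rule evaluated with $e^{cn}$ queries and error $c/n$ has convex majorants that are better, in the worst case, by more than a constant factor.

*Lipschitz Mappings*

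Let $s=1$. Suppose that a sequence of regular rules is weakly convex uniformly in the dimension, that is, $\omega(\rho)\le e(\rho)$ for a fixed function $e(\rho)=o(\rho)$. This includes all rules whose gradients have a common modulus of continuity. Fix $\rho\le\sigma$ with $e(\rho)\le\alpha\rho/2$. By (14), evaluation with the constant error $\alpha\rho/16$ requires

$$N\ge(\alpha\rho/16)\,e^{c_0\rho^2n}.$$

The subclass of gradients $G=\nabla g$ behaves quite differently. The function $g-\min_Bg$ lies between $\tilde\varphi$ and $\varphi$, is convex, and has a $1$-Lipschitz gradient. It is evaluated with $O(1/\eta)$ queries by minimizing $g$ approximately and integrating $G$ along a segment.

*Differentiable Gap Functions of Polynomial Cost*

Suppose that a regular rule is evaluated with error $n^{-2}$ and polynomially many queries. By Theorem 1 and property (b), the worst-case Lipschitz constant of its gradient is at least of order $(n/\ln n)^{1-s/2}$.

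Randomized smoothing (see [17]) attains this bound up to the logarithm. In (17), replace $f_\varepsilon$ by $\bar f_\varepsilon(x)=\mathbf Ef(x+\xi)$, with the Gaussian vector of Section 5, and square the positive parts. The resulting rule is regular with $p=10$ and is evaluated at polynomial cost by the Monte Carlo method. For a unit vector $v$ and $t=v^{\mathrm T}\xi$,

$$v^{\mathrm T}\nabla^2\bar f_\varepsilon(x)v=\frac n{\varepsilon^2}\,\mathbf E\Big[f(x+\xi)\Big(\frac{nt^2}{\varepsilon^2}-1\Big)\Big].$$

The last factor is orthogonal to affine functions of $t$. Conditioning on $\xi-tv$ and using (16) at the point $x+\xi-tv$, we obtain $\|\nabla^2\bar f_\varepsilon\|\le C\varepsilon^{s-2}n^{1-s/2}$. After summation with the weights $8^{-j}$, the gradient of the gap function has Lipschitz constant at most $Cn^{1-s/2}$.

## REFERENCES

1. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems* (Springer, New York, 2003).
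2. E. A. Nurminskii and N. B. Shamrai, "A Method of Local Convex Majorants for Solving Variational-Like Inequalities," Comput. Math. Math. Phys. **47** (3), 341–348 (2007).
3. G. Kornowski and O. Shamir, "Oracle Complexity in Nonsmooth Nonconvex Optimization," J. Mach. Learn. Res. **23** (2022); arXiv:2104.06763.
4. A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
5. E. A. Nurminskii, *Numerical Methods for Deterministic and Stochastic Minimax Problems* (Naukova Dumka, Kiev, 1979) [in Russian].
6. S. I. Zukhovitskii, R. A. Polyak, and M. E. Primak, "Two Methods for Finding Equilibrium Points in Concave $n$-Person Games," Dokl. Akad. Nauk SSSR **185** (1), 24–27 (1969).
7. G. Auchmuty, "Variational Principles for Variational Inequalities," Numer. Funct. Anal. Optim. **10**, 863–874 (1989).
8. M. Fukushima, "Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems," Math. Program. **53**, 99–110 (1992).
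9. L. Zhao, D. Zhu, and S. Zhang, "New Classes of Non-monotone Variational Inequality Problems Solvable via Proximal Gradient on Smooth Gap Functions," arXiv:2510.12105 (2025).
10. A. Juditsky and A. Nemirovski, "On Well-Structured Convex-Concave Saddle Point Problems and Variational Inequalities with Monotone Operators," arXiv:2102.01002 (2021).
11. K. Ball, "An Elementary Introduction to Modern Convex Geometry," in *Flavors of Geometry* (Cambridge Univ. Press, Cambridge, 1997), pp. 1–58.
12. J.-M. Lasry and P.-L. Lions, "A Remark on Regularization in Hilbert Spaces," Israel J. Math. **55**, 257–266 (1986).
13. P. Chaudhari, A. Oberman, S. Osher, S. Soatto, and G. Carlier, "Deep Relaxation: Partial Differential Equations for Optimizing Deep Neural Networks," Res. Math. Sci. **5**, Article 30 (2018).
14. D. Applegate and R. Kannan, "Sampling and Integration of Near Log-Concave Functions," in *Proc. 23rd ACM Symposium on Theory of Computing* (1991), pp. 156–163.
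15. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford Univ. Press, Oxford, 2013).
16. A. Nemirovski, "Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems," SIAM J. Optim. **15**, 229–251 (2004).
17. J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized Smoothing for Stochastic Optimization," SIAM J. Optim. **22**, 674–701 (2012).
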